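\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\Rb}{\bar R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Comparing Bayesian $L_q$ Risks via $f$-Divergences:\\
The Exact Exchange Rate Between Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the $f$-divergences of one observation reveal about the Bayesian risk with many observations. Take two dominated convex models with a common parameter set. We prove that $K$ samples from the first are worth one sample from the second, in all estimation problems with quadratic, zero-one or $L_q$ loss, if and only if the squared Hellinger distances of the second are at most $K$ times those of the first. The prior is arbitrary, and the target may be nonlinear and infinite-dimensional. With Poisson sample sizes, the risk inequality has constant $1$ for quadratic loss and a dimension-free constant for the other losses. Fixed sample sizes cost further constants and an exponentially small term. We also bound a convex model on either side by the Gaussian experiments that have its largest and smallest Fisher information. It follows that, for these losses and any class of densities bounded above and away from zero, density estimation and Gaussian white noise have the same risk, up to constant factors in the risk and in the sample size. No smoothness is needed.
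\end{abstract}

\section{Introduction}
Vandenbroucque, Esposito and Gastpar \cite{VEG} lower-bound the Bayesian risk by combining an $f$-divergence with a small-ball probability. In their Bernoulli and Gaussian examples the result has the right order. Behind this line of work \cite{XR,CGZ,EVG,E26} lies a basic question: do $f$-divergences contain enough information to fix the order of the risk in general?

For convex models there is one classical positive answer. The minimax risk of a \emph{real-valued affine} functional is determined, up to constants, by the Hellinger distances between the laws of a single observation \cite{DL,PWdual}. The reason is that a two-point lower bound is tight. Two-point bounds can be very loose for vector-valued or nonlinear targets, where the risk depends on metric entropy or on moment matching. One might therefore expect pairwise distances to be insufficient there.

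We show that they remain sufficient. Instead of seeking a formula for the risk, we compare the risks of two models. For quadratic, zero-one and $L_q$ losses, every prior and every target, we obtain:
\begin{itemize}
\item the exact rate at which samples from one convex model can be exchanged for samples from another, namely the largest ratio of their one-sample Hellinger divergences (Theorem~\ref{thm:main});
\item finite-sample upper and lower bounds on the risk of a convex model by the risks of Gaussian experiments, when its Fisher information is bounded below or above (Theorem~\ref{thm:gauss});
\item an equivalence of risks, up to constants, between density estimation and white noise, for densities bounded above and away from zero (Corollary~\ref{cor:density}).
\end{itemize}
The two theorems are stated for Poisson sample sizes, and the corollaries treat fixed ones. No constant depends on the dimension, and there are no logarithmic factors in the dimension or the sample size. Some restriction on the loss is necessary (Remark~\ref{rem:loss}).

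\section{Background and definitions}
All spaces are standard Borel. A \emph{model} $P=(P_w)_{w\in\W}$ is a family of laws with jointly measurable densities $p_w$ with respect to a $\sigma$-finite measure $\mu$.

\subsection{$f$-Divergences}
For a convex $f$ with $f(1)=0$, let
$D_f(P_w\|P_{w'})=\int p_{w'}f(p_w/p_{w'})\,d\mu$,
with the usual conventions where a density vanishes. As in \cite{VEG}, $\Hel_p$ is the Hellinger divergence, given by $f(x)=(x^p-1)/(p-1)$. Thus $\Hel_{1/2}$ is the squared Hellinger distance and $\Hel_2=\chi^2$. We write $\Hel_1$ for the Kullback--Leibler divergence.

\begin{definition}
A model is \emph{convex} if $\W$ is a convex set and $w\mapsto P_w$ is affine. For $w,w'\in\W$ and $s\in(0,1)$, its Fisher information along the segment $w_s=sw+(1-s)w'$ is
\begin{equation}
J_P(w,w';s)=\int\frac{(p_w-p_{w'})^2}{sp_w+(1-s)p_{w'}}\,d\mu .
\end{equation}
\end{definition}
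This quantity is always finite. Convex classes of densities, mixture models and binary regression with random design are convex models. So are their images under any fixed channel.

\begin{lemma}\label{lem:div}
Let $P,Q$ be convex models on $\W$ and let $0<K<\infty$. The following are equivalent, each inequality being required for all $w,w'\in\W$.
\begin{enumerate}
\item[(a)] $D_f(Q_w\|Q_{w'})\le KD_f(P_w\|P_{w'})$ for one fixed $f$ that is $C^2$ near $1$ with $f''(1)>0$.
\item[(b)] $J_Q(w,w';s)\le KJ_P(w,w';s)$ for all $s\in(0,1)$.
\item[(c)] $\Hel_p(Q_w\|Q_{w'})\le K\Hel_p(P_w\|P_{w'})$ for all $p\in(0,2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is a form of the known equivalence of contraction properties among operator convex divergences \cite{CRS,MP,MZ}. See Appendix~\ref{app:div} for a direct proof.
\end{proof}

\subsection{The less noisy order}
An \emph{observation} is the output of a model with input $W$. Different observations are conditionally independent given $W$. Let $U\in\{0,1\}$ be jointly distributed with $W$ and conditionally independent of all observations given $W$. Put
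\begin{equation}
V(X)=\Var\big(\E[U\mid X]\big).
\end{equation}

\begin{definition}
We write $X\succeq Y$ if $V(X)\ge V(Y)$ for every law of $(U,W)$.
\end{definition}
This is the less noisy order of K\"orner and Marton \cite{KM}, in the $\chi^2$ form of \cite{MP}. Part (b) of the next lemma is its known tensorization \cite{SR,PWsdpi}, with an error term added.

\begin{lemma}\label{lem:order}
(a) To prove $X\succeq Y$, it suffices to consider finitely supported laws of $(U,W)$.

(b) Let $\W_0\subset\W$ be finite. Suppose that $V(X)\ge V(Y)-\eta$ for every law on $\{0,1\}\times\W_0$. Then $m$ conditionally independent copies satisfy $V(X^m)\ge V(Y^m)-m\eta$ for every such law.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\subsection{Problem Setting - the Bayesian framework}\label{sec:setting}
The parameter $W$ is drawn from a prior $\pi$. The prior may be concentrated on any subset of $\W$, convex or not. We estimate a measurable \emph{target} $T=T(W)$ under a loss $\ell$. The Bayesian risk of an observation $X$ is
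\begin{equation}
R(X)=\inf_{\hat T}\E\,\ell\big(T,\hat T(X)\big),
\end{equation}
where randomized estimators are allowed. We assume that the risk $R_0$ without any observation is finite.

\begin{definition}\label{def:loss}
The following losses are called \emph{admissible}, with constant $C_\ell$.
\begin{enumerate}
\item[(L1)] $\ell(z,z')=\|z-z'\|^2$ on a separable Hilbert space, with $C_\ell=1$.
\item[(L2)] $\ell(z,z')=\|\Phi(z)-\Phi(z')\|^2$ for a measurable map $\Phi$ into a separable Hilbert space, with $C_\ell=2$.
\item[(L3)] $\ell(z,z')=\|z-z'\|_q^q$ on $L_q(\nu)$, where $\nu$ is $\sigma$-finite and $0<q<\infty$, with $C_\ell=4\cdot3^q$.
\end{enumerate}
\end{definition}
Class (L2) contains the zero-one loss on a countable set: take the $\Phi(z)$ orthogonal, of norm $1/\sqrt2$. It also contains the absolute loss used in \cite{VEG}: take $\Phi(z)=1_{(-\infty,z]}-1_{(-\infty,0]}\in L_2(\mathbb R)$. In (L3), taking $q$-th roots turns the constant into at most $12$ for all $q\ge1$.

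We write $R_{P,n}$ for the risk of $n$ i.i.d.\ samples from $P_W$. Let $X^{(t)}$ consist of $N_t$ such samples, where $N_t$ is Poisson with mean $t$ and independent of $W$. Its risk is $\Rb_P(t)=\E R_{P,N_t}$. Now $R_{P,n}$ is nonincreasing in $n$, $\Pb(N_t\le\lceil t\rceil)\ge1/2$, and $\Pb(N_{2n}<n)\le e^{-n/4}$. Hence
\begin{equation}\label{eq:depois}
R_{P,\lceil t\rceil}\le2\Rb_P(t),\qquad
\Rb_P(2n)\le R_{P,n}+e^{-n/4}R_0 .
\end{equation}

Finally, let $w\mapsto h_w$ be a measurable affine map into a separable Hilbert space with orthonormal basis $(e_k)$. The associated \emph{Gaussian experiment} is
\begin{equation}
G^{(t)}=\big(\sqrt t\,\langle h_W,e_k\rangle+Z_k\big)_k,
\end{equation}
where the $Z_k$ are independent standard Gaussians. Its risk is denoted by $R_G(t)$.

\subsection{Related Works}
The bounds in \cite{XR,CGZ,VEG,EVG,E26} are lower bounds, whose tightness is checked in examples. Matching bounds for convex models are known for real affine functionals \cite{DL,PWdual}, and for estimating the density itself in $L_2$ over bounded convex classes \cite{SN}. For general decision problems over convex classes, the bounds of \cite{CFH} match up to polynomial factors. These matching bounds concern the minimax risk. They give formulas, which we do not. In exchange, our comparison is tight for each prior and each target.

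Le Cam's theory compares experiments for all bounded losses, by simulating one from the other. Nussbaum \cite{Nus} proved in this way that density estimation is asymptotically equivalent to white noise when the smoothness exceeds $1/2$. The equivalence fails at smoothness $1/2$ \cite{BZ}. Corollary~\ref{cor:density} covers fewer losses and allows constant factors, but it is non-asymptotic and holds where simulation is impossible. For two hypotheses, the large-sample exchange rate for simulation is given by R\'enyi divergences \cite{MPST}.

The less noisy order has been used to bound estimation errors by comparison with erasure channels \cite{PWsdpi,PWperc}. Our argument builds on that idea. In particular, for quadratic loss the sufficiency part of Theorem~\ref{thm:main} follows quickly from \cite{MP,PWsdpi}, once the hypothesis is read as a statement about mixtures. To our knowledge, the exact exchange rate, the comparison of error tails that yields all $L_q$ losses (Lemma~\ref{lem:risk}), and the two-sided Gaussian comparison are new. The last of these replaces observations one at a time, as do Lindeberg-type proofs of channel universality such as \cite{DAM}. Here the leading term of each replacement has a definite sign, and no approximation error remains.

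\section{The comparison bounds}
The main result is the following.

\begin{theorem}\label{thm:main}
Consider the framework of Sec.~\ref{sec:setting}. Let $P,Q$ be convex models on $\W$ and let $0<K<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Hel_{1/2}(Q_w\|Q_{w'})\le K\,\Hel_{1/2}(P_w\|P_{w'})$ for all $w,w'\in\W$.
\item[(ii)] For every prior, every target, every admissible loss and every $t>0$,
\begin{equation}\label{eq:main}
\Rb_P(Kt)\le C_\ell\,\Rb_Q(t).
\end{equation}
\item[(iii)] There is a $C<\infty$ such that $\Rb_P(Kt)\le C\Rb_Q(t)$ for all $t>0$, whenever $W$ is uniform on two points and is estimated under the zero-one loss.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:div}, $\Hel_{1/2}$ can be replaced in (i) by any $\Hel_p$ with $0<p\le2$, without changing $K$. The proof needs a passage from the order $\succeq$, which concerns a single bit, to estimation errors. A single estimator, posterior sampling, provides it for all error levels at once.

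\begin{lemma}\label{lem:risk}
Suppose $X\succeq Y$. Fix a prior and a target. Draw $W'$ from the posterior given $X$, conditionally independently of $W$, and put $T'=T(W')$. Let $\hat T$ be any estimator based on $Y$.

(a) Let the target take values in a metric space with distance $\mathsf d$, and let $\rho>0$. Suppose that countably many closed balls of radius $\rho/2$ cover the space, and that every open ball of radius $3\rho/2$ contains at most $M$ of their centers. Then
\begin{equation}\label{eq:tail}
\Pb\big(\mathsf d(T,T')>3\rho\big)\le(1+M)\,\Pb\big(\mathsf d(T,\hat T)\ge\rho\big).
\end{equation}
On the real line one can take $M=3$.

(b) $R(X)\le C_\ell R(Y)$ for every admissible loss.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)$\Rightarrow$(ii).} Let $X^{[\delta]}$ be one sample from $P_W$ that is kept with probability $\delta$ and erased otherwise. Define $Y^{[\delta]}$ and $Y^{(t)}$ from $Q$ in the same way as $X^{[\delta]}$ and $X^{(t)}$.

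Take a finitely supported law of $(U,W)$ and let $s=\Pb(U=1)$. We may assume $0<s<1$, since otherwise $V$ vanishes. By convexity, the points $w=\E[W\mid U=1]$ and $w'=\E[W\mid U=0]$ lie in $\W$. Given $U=1$ or $U=0$, a sample has law $P_w$ or $P_{w'}$ respectively. For an unerased sample $x$, Bayes' rule gives
\[
\E[U\mid x]-s=\frac{s(1-s)\,(p_w(x)-p_{w'}(x))}{sp_w(x)+(1-s)p_{w'}(x)} .
\]
Therefore
\begin{equation}\label{eq:one}
V(X^{[\delta]})=\delta\,s^2(1-s)^2J_P(w,w';s).
\end{equation}
The same identity holds for $Q$, with the same $w,w',s$. Lemma~\ref{lem:div} now gives $V(X^{[K\delta]})\ge V(Y^{[\delta]})$ whenever $\max\{\delta,K\delta\}\le1$.

Set $\delta=t/m$ and apply Lemma~\ref{lem:order}(b) with $\eta=0$. The positions of the erasures carry no information. So we have compared $\mathrm{Bin}(m,Kt/m)$ samples from $P$ with $\mathrm{Bin}(m,t/m)$ samples from $Q$. For an independent random sample size, $V$ is the average of its values at fixed sizes, and these lie in $[0,1/4]$. The binomial laws converge to Poisson laws in total variation, so $m\to\infty$ gives $V(X^{(Kt)})\ge V(Y^{(t)})$. By Lemma~\ref{lem:order}(a),
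\begin{equation}\label{eq:order}
X^{(Kt)}\succeq Y^{(t)} .
\end{equation}
Lemma~\ref{lem:risk}(b) yields \eqref{eq:main}.

\emph{(ii)$\Rightarrow$(iii).} Take $C=2$.

\emph{(iii)$\Rightarrow$(i).} Fix $w,w',s$, and let $W$ be uniform on $\{w_s,w_{s+\epsilon}\}$ for a small $\epsilon>0$. The Chernoff information between the two laws of $X^{(1)}$ is
\[
c_P(\epsilon)=\max_{0\le r\le1}\Big(1-\int p_{w_{s+\epsilon}}^{\,r}\,p_{w_s}^{1-r}\,d\mu\Big).
\]
Chernoff's theorem gives $-t^{-1}\log\Rb_P(t)\to c_P(\epsilon)$ along the integers, and hence along the reals by monotonicity. Thus (iii) implies $Kc_P(\epsilon)\ge c_Q(\epsilon)$.

We have $p_{w_{s+\epsilon}}=p_{w_s}(1+\epsilon g)$ with $g=(p_w-p_{w'})/p_{w_s}$. This function is bounded. Under $P_{w_s}$ it has mean $0$ and variance $J_P(w,w';s)$. A Taylor expansion, uniform in $r$, gives
\[
c_P(\epsilon)=\epsilon^2J_P(w,w';s)/8+O(\epsilon^3),
\]
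and likewise for $Q$. Letting $\epsilon\to0$ gives $J_Q\le KJ_P$, and Lemma~\ref{lem:div} gives (i).
\end{proof}

\begin{corollary}\label{cor:fixed}
Under condition (i) of Theorem~\ref{thm:main}, for every prior, target, admissible loss and $n\ge1$,
\begin{equation}
R_{P,\lceil2Kn\rceil}\le2C_\ell\big(R_{Q,n}+e^{-n/4}R_0\big).
\end{equation}
\end{corollary}
\begin{proof}
Combine \eqref{eq:main} at $t=2n$ with \eqref{eq:depois}.
\end{proof}

Applying Theorem~\ref{thm:main} in both directions answers the question of the Introduction. Two convex models whose one-sample Hellinger distances agree up to constants have the same risk curves $\Rb(t)$ for all admissible losses, up to constant factors in the risk and in $t$. One may also take the supremum over all priors on a given subset of $\W$. The same conclusion then holds for the minimax risk on that subset, whenever the minimax theorem applies.

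\begin{remark}
Convexity cannot be dropped. Let $W$ be uniform on $\{1,\dots,k\}$. In one model, a sample reveals $W$ with probability $1/2$ and is erased otherwise. In another, a sample is a set that contains $W$, and contains each other index independently with probability $1/2$. Restricted to any two parameters, both models are equivalent to the same erasure channel. All their pairwise $f$-divergences therefore coincide. Yet recovering $W$ with probability $3/4$ takes two samples in the first model and of order $\log k$ samples in the second. For non-convex models, condition (i) must be imposed on finite mixtures.
\end{remark}

The Gaussian experiment is not a convex model, since a mixture of Gaussians is not Gaussian. Over a short time interval, however, it behaves like one. This suffices to make it a reference point for convex models.

\begin{theorem}\label{thm:gauss}
Consider the framework of Sec.~\ref{sec:setting}. Let $P$ be a convex model, let $h$ be affine, and let $a,A>0$. The following hold for every prior, every target, every admissible loss and every $t>0$.
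\begin{enumerate}
\item[(a)] If $J_P(w,w';s)\le A\|h_w-h_{w'}\|^2$ for all $w,w',s$, then $G^{(At)}\succeq X^{(t)}$ and
\begin{equation}\label{eq:lower}
\Rb_P(t)\ge C_\ell^{-1}R_G(At).
\end{equation}
\item[(b)] If $J_P(w,w';s)\ge a\|h_w-h_{w'}\|^2$ for all $w,w',s$, then $X^{(t)}\succeq G^{(at)}$ and
\begin{equation}\label{eq:upper}
\Rb_P(t)\le C_\ell\,R_G(at).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a finite set $\W_0\subset\W$. Error terms below may depend on $\W_0$, but they are uniform over laws of $(U,W)$ on $\{0,1\}\times\W_0$. By sufficiency we may project the Gaussian observation onto the span of $\{h_v:v\in\W_0\}$. Let $Z$ be a standard Gaussian vector in this span. The likelihood ratios of $G^{(\delta)}$ with respect to pure noise are
\[
L_v=\exp\big(\sqrt\delta\,\langle h_v,Z\rangle-\delta\|h_v\|^2/2\big).
\]
By Bayes' rule,
\begin{equation}\label{eq:bayes}
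V(G^{(\delta)})=\E_Z\left[\frac{\Cov(U,L_W)^2}{\E_WL_W}\right],
\end{equation}
where the covariance is taken over $(U,W)$ with $Z$ fixed.

As $\delta\to0$, in $L_r$ for every finite $r$,
\[
\max_{v\in\W_0}\big|L_v-1-\sqrt\delta\langle h_v,Z\rangle\big|=O(\delta),\qquad
\max_{v\in\W_0}\big|L_v^{-1}-1\big|=O(\sqrt\delta).
\]
The denominator in \eqref{eq:bayes} lies between $\min_vL_v$ and $\max_vL_v$. H\"older's inequality therefore gives
$V(G^{(\delta)})=\delta\|\Cov(U,h_W)\|^2+O(\delta^{3/2})$.
Define $s,w,w'$ as in \eqref{eq:one}. Since $h$ is affine, $\Cov(U,h_W)=s(1-s)(h_w-h_{w'})$. Hence
\begin{equation}\label{eq:gone}
V(G^{(\delta)})=\delta\,s^2(1-s)^2\|h_w-h_{w'}\|^2+O(\delta^{3/2}).
\end{equation}

In case (a), \eqref{eq:one} and \eqref{eq:gone} give
$V(G^{(A\delta)})\ge V(X^{[\delta]})-O(\delta^{3/2})$.
Apply Lemma~\ref{lem:order}(b) with $\delta=t/m$. The total error is $O(m^{-1/2})$. The sum of $m$ copies of $G^{(A\delta)}$ is a sufficient statistic, equivalent to $G^{(At)}$. Letting $m\to\infty$ as in the previous proof gives $V(G^{(At)})\ge V(X^{(t)})$.

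This inequality has no error term, and $\W_0$ was arbitrary. Lemma~\ref{lem:order}(a) gives $G^{(At)}\succeq X^{(t)}$, and Lemma~\ref{lem:risk}(b) gives \eqref{eq:lower}. Case (b) is identical, starting from
$V(X^{[\delta]})\ge V(G^{(a\delta)})-O(\delta^{3/2})$.
\end{proof}

Local asymptotic theory also replaces a model by the Gaussian experiment with the same Fisher information, but it does so in a limit and on shrinking neighborhoods. Inequality \eqref{eq:lower} holds at every $t$ and in every dimension. Unlike the van Trees inequality, it asks for no regularity of the prior or the target. By \eqref{eq:upper}, it is tight up to the factor $A/a$ in the sample size and $C_\ell^2$ in the risk.

\begin{remark}
Other norms are covered at higher moments. For the supremum norm on $\mathbb R^d$, apply \eqref{eq:tail} to each coordinate and take $q=\log(4d)$. This gives
$\E\|T-T'\|_\infty\le3e\,(\E\|T-\hat T\|_\infty^q)^{1/q}$.
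For any norm on $\mathbb R^d$, a volume argument gives \eqref{eq:tail} with $M=7^d$. We do not know whether \eqref{eq:main} holds for all metric losses with universal constants, even after multiplying $K$ by a constant.
\end{remark}

\section{Examples}
The first example connects multivariate versions of the two models studied in \cite{VEG}. The second concerns density estimation. The third compares two models whose likelihood ratios are not uniformly bounded.

\subsection{Example 1: Bernoulli biases and Gaussian noise}
\begin{example}\label{ex:coins}
There are $d$ coins with biases $W\in[0,1]^d$. A sample consists of a uniformly chosen index $i$ and one flip of coin $i$. With $h_w=w$, the Gaussian experiment $G^{(t)}$ amounts to observing $W+Z/\sqrt t$ with $Z\sim\mathcal N(0,I_d)$.
\end{example}

\begin{corollary}\label{cor:coins}
In Example~\ref{ex:coins}, let the prior be any law on $[\frac12-\epsilon,\frac12+\epsilon]^d$, where $0<\epsilon<1/2$. For every target and the quadratic loss (L1),
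\begin{equation}
R_G\Big(\frac{4t}{(1-4\epsilon^2)\,d}\Big)\le\Rb_P(t)\le R_G\Big(\frac{4t}{d}\Big).
\end{equation}
The upper bound holds for every prior on $[0,1]^d$.
\end{corollary}
\begin{proof}
With $u=w_s$, we have
\[
J_P(w,w';s)=\frac1d\sum_{i=1}^d\frac{(w_i-w_i')^2}{u_i(1-u_i)} .
\]
The denominators are at most $1/4$ on $[0,1]^d$, and at least $1/4-\epsilon^2$ on the smaller cube. Apply Theorem~\ref{thm:gauss}.
\end{proof}

The corollary holds even for $t\ll d$, when most coins are never flipped and no Gaussian approximation of the counts is available. As $\epsilon\to0$, the ratio of the two Gaussian sample sizes tends to one, uniformly in the dimension, the prior and the target.

\begin{remark}\label{rem:loss}
The comparison fails for general bounded losses. Let $t$ be a large integer, let $d=t^2$, and let $W$ be uniform on $\{1/4,3/4\}^d$. Assign loss $0$ to a guess with at least $d/2+t^{3/2}/10$ correct coordinates, and loss $1$ to any other guess.

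Given $G^{(4t/d)}$, rounding each coordinate is correct with probability $1/2+(1+o(1))/\sqrt{8\pi t}$, independently across coordinates. Since $1/\sqrt{8\pi}>1/10$, the risk tends to $0$. Given $X^{(Kt)}$ with $K$ fixed, only $O_{\Pb}(t)$ coins are flipped. Any guess then has at most $d/2+O_{\Pb}(t)$ correct coordinates, and the risk tends to $1$. In particular, no constant amount of oversampling lets the coins simulate the Gaussian experiment, even approximately.
\end{remark}

\subsection{Example 2: Density estimation and white noise}
\begin{example}\label{ex:density}
Let $\mu$ be a probability measure and let $0<b\le1\le B<\infty$. The parameter is a density $p$ with respect to $\mu$, with $b\le p\le B$, and the samples are drawn from $p$. With $h_p=p\in L_2(\mu)$, the experiment $G^{(t)}$ observes $p$ in white noise of level $1/\sqrt t$.
\end{example}

\begin{corollary}\label{cor:density}
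In Example~\ref{ex:density}, for every prior, target and admissible loss, and all $t>0$,
\begin{equation}\label{eq:denspois}
C_\ell^{-1}R_G(t/b)\le\Rb_P(t)\le C_\ell\,R_G(t/B).
\end{equation}
For every fixed sample size $n\ge1$,
\begin{equation}\label{eq:densfixed}
C_\ell^{-1}R_G\Big(\frac{4n}{b}\log\frac2b\Big)\le R_{P,n}\le2C_\ell\,R_G\Big(\frac nB\Big).
\end{equation}
\end{corollary}
\begin{proof}
The densities between $b$ and $B$ form a convex set, on which
\[
\|p-p'\|^2/B\le J_P(p,p';s)\le\|p-p'\|^2/b .
\]
Theorem~\ref{thm:gauss} gives \eqref{eq:denspois}. The upper bound in \eqref{eq:densfixed} then follows from \eqref{eq:depois}.

For the lower bound, put $\beta=b/2$. Let $\tilde P$ be the convex model with densities $\tilde p=(p-\beta)/(1-\beta)$. Since $\tilde p\ge\beta/(1-\beta)$,
\[
J_{\tilde P}(p,p';s)\le\frac{\|p-p'\|^2}{\beta(1-\beta)}\le\frac4b\|p-p'\|^2 .
\]
Take a Poisson sample from $\tilde p$ of mean size $n\log(1/\beta)$, and assign each point to one of $n$ batches uniformly at random. Given $p$, the batches are independent, and each is empty with probability $\beta$. Output the first point of each nonempty batch, and a draw from $\mu$ for each empty one. This produces $n$ i.i.d.\ samples from $(1-\beta)\tilde p+\beta=p$. Hence $R_{P,n}\ge\Rb_{\tilde P}(n\log(2/b))$, and \eqref{eq:lower} concludes the proof.
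\end{proof}

The prior may be concentrated on a class with no smoothness and no convexity. The target may be the density, its entropy, the answer to a composite testing problem, or the solution of an inverse problem with observed density $p$. In each case, upper and lower bounds proved in white noise transfer to i.i.d.\ sampling, and conversely. If $|p-1|\le\epsilon$ and the loss is quadratic, the only slack in \eqref{eq:denspois} is a factor $(1\pm\epsilon)^{-1}$ in $t$.

\subsection{Example 3: Locally private samples}
\begin{example}\label{ex:ldp}
The parameter $w$ is a distribution on $\{1,\dots,k\}$, with $k\ge2$. Each draw $x\sim w$ is passed through an $\varepsilon$-locally private mechanism, where $\varepsilon>0$. \emph{Randomized response} (RR) reports a symbol, with $x$ being $e^\varepsilon$ times as likely as each other symbol. \emph{Optimized unary encoding} (UE) reports a random set. It contains $x$ with probability $1/2$ and each other symbol with probability $1/(e^\varepsilon+1)$, all independently.
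\end{example}

These mechanisms are compared in \cite{WBLJ} through the variance of linear frequency estimates. Theorem~\ref{thm:main} shows that a single exchange rate applies to all targets.

\begin{lemma}\label{lem:ldp}
In Example~\ref{ex:ldp}, let $\lambda=(e^\varepsilon+k-1)/(e^\varepsilon+1)$. Then
$(\lambda/4)J_{\mathrm{RR}}\le J_{\mathrm{UE}}\le8\lambda J_{\mathrm{RR}}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ldp}.
\end{proof}

\begin{corollary}
In Example~\ref{ex:ldp}, for all $k,\varepsilon,t$ and every prior, target and admissible loss,
\begin{equation}
C_\ell^{-1}\Rb_{\mathrm{RR}}(8\lambda t)\le\Rb_{\mathrm{UE}}(t)\le C_\ell\,\Rb_{\mathrm{RR}}(\lambda t/4).
\end{equation}
\end{corollary}
\begin{proof}
Both models are convex. By Lemmas~\ref{lem:ldp} and~\ref{lem:div}, Theorem~\ref{thm:main} applies in both directions.
\end{proof}

\appendix

\subsection{Proof of Lemma~\ref{lem:div}}\label{app:div}
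\emph{(a)$\Rightarrow$(b).} The likelihood ratio of $P_{w_{s+\epsilon}}$ with respect to $P_{w_s}$ is $1+\epsilon g$, where $g=(p_w-p_{w'})/p_{w_s}$ has mean zero and $|g|\le1/\min\{s,1-s\}$. Hence
\[
D_f(P_{w_{s+\epsilon}}\|P_{w_s})=\tfrac12f''(1)\,\epsilon^2J_P(w,w';s)+o(\epsilon^2).
\]
The same holds for $Q$. Divide (a) by $\epsilon^2$ and let $\epsilon\to0$.

\emph{(b)$\Rightarrow$(c).} Let $0<p<2$ and $S\sim\mathrm{Beta}(2-p,1+p)$. For $x>-1$,
\[
\frac{(1+x)^p-1-px}{p-1}=\frac p2\,\E\frac{x^2}{1+Sx},
\]
where the left side is defined by continuity at $p=1$. Indeed, both sides are analytic on $(-1,\infty)$. On both, the coefficient of $x^{j+2}$ at the origin is $p(-1)^j(2-p)_j/(j+2)!$, where $(\cdot)_j$ is the rising factorial.

Substitute $x=p_w/p_{w'}-1$, multiply by $p_{w'}$ and integrate. Points where a density vanishes are handled by taking limits. We obtain
\[
\Hel_p(P_w\|P_{w'})=\frac p2\,\E J_P(w,w';S),
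\]
which proves (c) for $p<2$. For $p=2$, note that $(1-s)J_P(w,w';s)$ increases to $\chi^2(P_w\|P_{w'})$ as $s\downarrow0$.

\emph{(c)$\Rightarrow$(a)} is immediate. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}
(a) Let $p_w$ be the densities of $X$, and put $g_u=\E[1_{\{U=u\}}p_W]\in L_1(\mu)$. Then
\[
V(X)=\int\frac{g_1^2}{g_0+g_1}\,d\mu-\Big(\int g_1\,d\mu\Big)^2 .
\]
The function $(x,y)\mapsto y^2/(x+y)$ is Lipschitz on $[0,\infty)^2$. So $V(X)$ is continuous in $(g_0,g_1)\in L_1\times L_1$. Replace the law of $(U,W)$ by the empirical law of $m$ independent draws. By the strong law of large numbers in the separable space $L_1(\mu)$, the corresponding functions $g_u$ converge almost surely. The same holds for $Y$. The inequality therefore passes to the limit.

(b) For any further observation $Z$, the law of total variance gives
\[
V(X,Z)=V(Z)+\E\Var\big(\E[U\mid X,Z]\,\big|\,Z\big).
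\]
Conditioning on $Z=z$ changes the law of $(U,W)$ to another law on $\{0,1\}\times\W_0$. It leaves the channels from $W$ to $X$ and to $Y$ unchanged. The hypothesis applies to this conditional law, so $V(X,Z)\ge V(Y,Z)-\eta$. Now replace the $m$ copies of $X$ by copies of $Y$ one at a time, with $Z$ the other $m-1$ observations. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:risk}}\label{app:risk}
(a) Let $A,B$ be disjoint measurable sets of target values. Write $\alpha_X=\Pb(T\in A\mid X)$ and $\beta_X=\Pb(T\in B\mid X)$, and define $\alpha_Y,\beta_Y$ likewise. We claim that, with $0/0=0$,
\begin{equation}\label{eq:harm}
\E\frac{\alpha_X\beta_X}{\alpha_X+\beta_X}\le\E\frac{\alpha_Y\beta_Y}{\alpha_Y+\beta_Y}.
\end{equation}
This is trivial if $\theta=\Pb(T\in A\cup B)$ is zero. Otherwise, condition the prior on $\{T\in A\cup B\}$ and take $U=1_{\{T\in A\}}$. The new law of $X$ has density $(\alpha_X+\beta_X)/\theta$ with respect to the old one. Under the new law, $\Var(U\mid X)=\alpha_X\beta_X/(\alpha_X+\beta_X)^2$. The left side of \eqref{eq:harm} thus equals $\theta(\Var U-V(X))$, computed under the new law. The right side equals $\theta(\Var U-V(Y))$. Since $X\succeq Y$ applies to every law of $(U,W)$, the claim follows.

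Given $X$, the variables $T$ and $T'$ are independent and identically distributed. Also $\alpha_X+\beta_X\le1$. Hence, for every measurable set $F$,
\begin{align}
\Pb(T\in A,\,T'\in B)=\E[\alpha_X\beta_X]
&\le\E\frac{\alpha_Y\beta_Y}{\alpha_Y+\beta_Y}
\le\E\min\{\alpha_Y,\beta_Y\}\notag\\
&\le\Pb(T\in A,\,\hat T\notin F)+\Pb(T\in B,\,\hat T\in F).\label{eq:test}
\end{align}

Let $z_i$ be the centers of the covering. Choose a measurable partition $(A_i)$ such that $A_i$ lies in the closed ball of radius $\rho/2$ around $z_i$. Put
\[
B_i=\{z:\mathsf d(z,z_i)>5\rho/2\},\qquad F_i=\{z:\mathsf d(z,z_i)<3\rho/2\}.
\]
If $T\in A_i$ and $\mathsf d(T,T')>3\rho$, then $T'\in B_i$. Summing \eqref{eq:test} over $i$ gives
\[
\Pb\big(\mathsf d(T,T')>3\rho\big)\le
\sum_i\Pb(T\in A_i,\,\hat T\notin F_i)+\sum_i\Pb(T\in B_i,\,\hat T\in F_i).
\]
Every event on the right implies $\mathsf d(T,\hat T)\ge\rho$. The events in the first sum are disjoint, and at most $M$ of those in the second can occur together. This proves \eqref{eq:tail}. On the real line, the centers $\rho\mathbb Z$ give $M=3$.

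(b) \emph{Loss (L1).} If $0\le T\le1$, let $U$ be Bernoulli with mean $T(W)$ given $W$. Then $\E[U\mid X]=\E[T\mid X]$, so $\Var\E[T\mid X]\ge\Var\E[T\mid Y]$. Rescaling and approximation in $L_2$ extend this to every square-integrable real $T$. Subtracting from $\Var T$ and summing over an orthonormal basis gives
\begin{equation}\label{eq:mmse}
\E\|T-\E[T\mid X]\|^2\le\E\|T-\E[T\mid Y]\|^2 .
\end{equation}

\emph{Loss (L2).} The variable $\Phi(T)$ is square-integrable because $R_0<\infty$. Applying \eqref{eq:mmse} to it,
\[
\E\,\ell(T,T')=2\,\E\|\Phi(T)-\E[\Phi(T)\mid X]\|^2
\le2\,\E\|\Phi(T)-\E[\Phi(T)\mid Y]\|^2\le2\,\E\,\ell(T,\hat T).
\]

\emph{Loss (L3).} For a real target, \eqref{eq:tail} gives
\[
\E|T-T'|^q=3^q\int_0^\infty q\rho^{q-1}\,\Pb(|T-T'|>3\rho)\,d\rho
\le4\cdot3^q\,\E|T-\hat T|^q .
\]
For a target in $L_q(\nu)$, choose jointly measurable versions of $T$ and $\hat T$, and apply this inequality to their values at each point. The draw $W'$ is the same for all points. Integrating with respect to $\nu$ gives
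$\E\|T-T'\|_q^q\le4\cdot3^q\,\E\|T-\hat T\|_q^q$.

In the last two cases, $T'$ is a randomized estimator based on $X$. Taking the infimum over $\hat T$ concludes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ldp}}\label{app:ldp}
Put $\beta=1/(e^\varepsilon-1)$ and $\gamma=1/(e^\varepsilon+1)$. Then $\gamma\le\min\{\beta,1/2\}$ and $\lambda=\gamma(1+k\beta)/\beta$. Let $u=w_s$ and $\Delta=w-w'$, and write $u(S)=\sum_{x\in S}u_x$, and likewise for $w$ and $\Delta$. Let the random set $S$ contain each symbol independently with probability $\gamma$.

Randomized response reports $x$ with probability $(\beta+w_x)/(1+k\beta)$. Unary encoding has density $(\beta+w(S))/(2(1-\gamma)\beta)$ with respect to the law of $S$. Therefore
\[
J_{\mathrm{RR}}=\frac{D}{1+k\beta},\qquad
J_{\mathrm{UE}}=\frac{F}{2(1-\gamma)\beta},\qquad\text{where}\quad
D=\sum_x\frac{\Delta_x^2}{\beta+u_x},\quad
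F=\E\frac{\Delta(S)^2}{\beta+u(S)} .
\]
It suffices to prove $\gamma(1-\gamma)D/2\le F\le8\gamma D$.

For the lower bound, let $g_x=\Delta_x/(\beta+u_x)$ and $g(S)=\sum_xg_x(1_{\{x\in S\}}-\gamma)$. By independence,
\begin{align*}
\E[\Delta(S)g(S)]&=\gamma(1-\gamma)D,\\
\E[(\beta+u(S))g(S)^2]&=\gamma(1-\gamma)\sum_xg_x^2\big(\beta+\gamma+(1-2\gamma)u_x\big)\le2\gamma(1-\gamma)D .
\end{align*}
The Cauchy--Schwarz inequality gives $F\ge\gamma(1-\gamma)D/2$.

For the upper bound, let $H=\{x:u_x>\beta\}$. By Cauchy--Schwarz,
\[
\E\frac{\Delta(S\cap H)^2}{\beta+u(S)}\le\gamma\sum_{x\in H}\frac{\Delta_x^2}{u_x}\le2\gamma D .
\]
Since $\sum_x\Delta_x=0$, we also have $\Delta(H^c)^2=\Delta(H)^2\le\sum_{x\in H}\Delta_x^2/u_x$. Hence
\[
\E\frac{\Delta(S\setminus H)^2}{\beta+u(S)}
\le\frac\gamma\beta\sum_{x\notin H}\Delta_x^2+\frac{\gamma^2}{\beta}\sum_{x\in H}\frac{\Delta_x^2}{u_x}\le2\gamma D .
\]
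Using $(y+z)^2\le2y^2+2z^2$, we obtain $F\le8\gamma D$. \hfill$\square$

\end{document}
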